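# The Cost of Gaussian Exploration in Mean Field Games with Cross-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Xu and Zariphopoulou solved a scalar linear-quadratic mean field game with Shannon entropy and cross-entropy rewards. Its equilibrium is Gaussian, with a variance that depends only on time. We ask how many sampled trajectories are needed to learn an $\varepsilon$-Nash policy of this form when one drift coefficient is unknown. We determine the answer up to factors polynomial in $1/\varepsilon$ and the horizon $T$. Below an explicit ratio of the two temperatures it is of order $1/\varepsilon$, uniformly in $T$. Above that ratio it is exponential in $T$ for every algorithm, and we give the exact exponent. The obstruction lies in the policy class. We construct non-Gaussian policies that are learned from $O(1/\varepsilon)$ trajectories at every fixed positive ratio, uniformly in $T$. After an arbitrarily short initial period, they are arbitrarily close in relative entropy to the estimated Gaussian equilibrium. The construction uses the continuum of agents.

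## 1 Introduction

In reinforcement learning, exploration is often encouraged by rewarding the entropy of a randomized policy. For linear-quadratic (LQ) problems the optimal randomization is Gaussian [14]. It is then tempting to search only among Gaussian policies, since this class is small and contains the exact solution. With finite data, however, a learner needs one policy that works for all the models she cannot tell apart. A class may contain the exact solution of each model and still contain no such policy.

**Shannon entropy and cross-entropy.** Guo, Xu and Zariphopoulou [5] introduced a mean field game (MFG) with two exploration rewards. One is the Shannon entropy of the agent's policy, with temperature $\lambda_{SE}$. The other is its cross-entropy against the policies of the other agents, with temperature $\lambda_{CE}$. For an LQ model they found an explicit Gaussian Nash equilibrium (NE) for all temperatures and horizons. They suggested that the added cross-entropy should make learning faster [5, Section 3.3].

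**Learning the exploration schedule.** The equilibrium variance is a function of time, called the exploration schedule. The algorithm in [5] learns this schedule together with a feedback coefficient. Its experiments have $\lambda_{CE}=0$ and a short horizon, and no sample complexity bound is given. This leaves open whether any algorithm can learn the schedule efficiently when cross-entropy is present.

**Our work.** We settle this question for the LQ game of [5]. The coefficient $B$ of the action in the drift is unknown and lies in $[B_-,B_+]$. The other parameters are known, and every observed trajectory counts as a sample. Let $A$ be the mean-reversion rate, let $D$ be the coefficient of the action in the volatility, and put
$$\rho=\frac{\lambda_{CE}}{\lambda_{SE}},\qquad \rho_c=\sqrt{1+\frac{2AD^2}{B_+^2}} .$$

- Suppose the output must be Gaussian with a Lipschitz, state-independent variance schedule. If $\rho<\rho_c$, an $\varepsilon$-NE takes $\Theta(1/\varepsilon)$ trajectories for $\varepsilon\le1$, uniformly in $T$. If $\rho>\rho_c$ and $\varepsilon$ is fixed, the minimax number of trajectories satisfies
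$$\ln n=\frac{2B_+^2}{D^2}(\rho^2-\rho_c^2)\,T-\frac{8B_+^2\rho^2}{D^2}\sqrt{\frac{\varepsilon T}{\lambda_{SE}}}+O(\ln T).$$
The lower bound holds even if an oracle supplies the mean of the policy (Theorems 1 and 2).

- Suppose the output may be any Markov policy. Then $O(1/\varepsilon)$ trajectories suffice for each fixed $\rho$, uniformly in $T$. The same construction shows that, for every $\lambda_{CE}>0$, a continuum of distinct Gaussian policies are limits of $\varepsilon$-NE as $\varepsilon\to0$ (Theorem 3 and Corollary 3.1).

**Additional related works.** Gaussian equilibria and finite-population bounds for LQ games with Shannon entropy are obtained in [4, 10]. Exploration schedules for a single agent at a fixed horizon are studied in [8, 12]. For MFGs with bounded Lipschitz rewards, [7] bounds the sample complexity polynomially in the horizon and in the complexity of the model class. The cross-entropy reward is neither bounded nor Lipschitz.

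Two kinds of exponential lower bound are closest to ours. Yardim, Goldman and He [15] design a finite MFG whose equilibrium is a poor approximation unless the number of players is exponential in the horizon. That result concerns the mean field approximation rather than learning. Tsiamis et al. [13] and Zeng et al. [16] show that learning to stabilize a linear system can be exponentially hard in its dimension. We borrow their strategy of finding two indistinguishable systems that no single controller can serve. Here the system is scalar and easy to identify, and the difficulty is created by the regularizer.

The best response in our game is an indefinite stochastic LQ problem in the sense of [3, 11], and we prove the facts about it that we need. One step of our construction uses the mimicking theorem of [6, 2], in the manner of the mixture diffusions of [1].

**Organization.** Section 2 defines the game and the learning problem. Section 3 states the results and proves the lower bounds and the construction. Section 4 gives the algorithm and proves the upper bounds.

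## 2 Mathematical Formulation

We work with the game (MFG-EE) of [5, Section 3.2]. Replacing the action $u$ by $Du$ turns $(B,D)$ into $(B/D,1)$ and shifts both entropies by constants. We therefore take $D=1$. We write $\lambda=\lambda_{SE}>0$ and $\lambda_{CE}=\rho\lambda$ with $\rho\ge0$. Throughout, $A,Q,\bar Q>0$ and $T\ge2$. The initial state $\xi$ is square integrable with mean $m^*$.

**State process.** A policy is a measurable family of densities $\pi_s(\cdot\,;x)$ on $\mathbb R$, indexed by time and the agent's own state. Let $a_s(x)$ and $q_s(x)$ be its first and second moments. Given the population mean $m$, the state follows
$$dX_s=\big(A(m_s-X_s)+Ba_s(X_s)\big)ds+\sqrt{q_s(X_s)}\,dW_s,\qquad X_0=\xi. \tag{2.1}$$
We write $Y_s=X_s-m_s$.

**Payoff.** Suppose that the population uses $\pi$. Its state law $\mu_s$ is given by (2.1) with $m_s=\mathbb E X_s$. An agent who uses $\pi'$ against this population receives
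$$J_B(\pi'\,|\,\pi)=\mathbb E\Big[\int_0^T\Big(-\frac Q2Y_s^2+\lambda\mathcal H(\pi'_s)+\int L_s(u)\pi'_s(u)\,du\Big)ds-\frac{\bar Q}2Y_T^2\Big]. \tag{2.2}$$
Here $Y$ is her own centered state, $\pi'_s$ is evaluated at her own state, and $\mathcal H(f)=-\int f\ln f$. The cross-entropy enters through the action reward
$$L_s(u)=-\rho\lambda\int\ln\pi_s(u;x)\,\mu_s(dx). \tag{2.3}$$

**Admissibility and approximate equilibria.** A policy is admissible if (2.1) has a unique strong solution, $\mathbb E\int_0^Tq_s(X_s)ds<\infty$, and the terms of (2.2) are integrable.

**Definition.** The *exploitability* of $\pi$ is
$$\mathcal E_B(\pi)=\sup_{\pi'\text{ admissible}}J_B(\pi'\,|\,\pi)-J_B(\pi\,|\,\pi).$$
We call $\pi$ an *$\varepsilon$-NE* if $\mathcal E_B(\pi)\le\varepsilon$. A policy is *scheduled Gaussian* if $\pi_s(\cdot\,;x)=\mathcal N(a_s(x),\sigma_s^2)$, where $a$ is measurable and the schedule $\sigma^2:[0,T]\to(0,\infty)$ is Lipschitz.

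No bound is imposed on the Lipschitz constant. If $\pi$ generates no admissible population flow, we set $\mathcal E_B(\pi)=\infty$. If it generates several, our lower bounds hold for each.

**The Gaussian equilibrium.** For Shannon temperature $\lambda_1$ and cross-entropy temperature $\lambda_2$, put $\theta=1+\lambda_2/\lambda_1$. The NE found in [5] is
$$\pi^*[B,\lambda_1,\lambda_2]=\mathcal N\Big(-\theta B(x-m^*),\ \frac{\lambda_1+\lambda_2}{\eta^*_s}\Big),\qquad \dot\eta^*=(2A+\theta B^2)\eta^*-Q,\quad \eta^*_T=\bar Q. \tag{2.4}$$
The function $\eta^*$ stays between $\bar Q$ and $Q/(2A+\theta B^2)$.

**What the learner observes.** The learner knows everything except $B\in I=[B_-,B_+]$, where $0<B_-<B_+$. She runs $n\ge1$ trajectories of (2.1) with independent noises, one after another or in simultaneous batches. Along each one she chooses $m_s$ and the action law as nonanticipative, possibly randomized, functions of all her data, in any way that makes the equations well posed. She observes the paths continuously. Realized rewards are functions of these data and add no information.

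A population of $N$ agents observed for $K$ rounds thus counts as $NK$ trajectories. We do not give the learner the exact response of a continuum of agents for free. That would reveal $B$ at once, through $\dot m_s=B\,\mathbb Ea_s(X_s)$.

Let $n_{\rm all}(\varepsilon,T)$ be the least $n$ for which some learner outputs an $\varepsilon$-NE with probability at least $3/4$ for every $B\in I$. Let $n_G(\varepsilon,T)$ be the same quantity when the output must be scheduled Gaussian.

**Notation.** Put
$$\psi(z)=z-1-\ln z,\qquad \gamma_B(z)=B^2\Big(\frac{\rho^2}{z^2}-1\Big)-2A,\qquad \rho_c^2=1+\frac{2A}{B_+^2}.$$
For $\varepsilon\ge0$, define $z_\varepsilon\ge1$ and $\Lambda$ by
$$\frac{\lambda T}2\psi(z_\varepsilon)=\varepsilon,\qquad \Lambda=\gamma_{B_+}(z_\varepsilon)^+=B_+^2\Big(\frac{\rho^2}{z_\varepsilon^2}-\rho_c^2\Big)^+ . \tag{2.5}$$
Positive constants $c,C$ may change from line to line. They depend only on $A,Q,\bar Q,I,\lambda,\rho$ and $\operatorname{Var}\xi$. Constants written $c_0$ depend only on $A,Q,\bar Q$ and $I$.

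## 3 Gaussian and Non-Gaussian Exploration for MFG with Learning

### 3.1 Learning with Gaussian Exploration

The first result is deterministic and does not depend on how data are collected. It limits the range of models that one schedule can serve.

**Theorem 1 (Fragility of schedules).** *Let $\delta>0$ and $B,B+\delta\in I$. Let $\pi$ and $\pi'$ be scheduled Gaussian policies with the same schedule and arbitrary means.*

*(i) If $\mathcal E_B(\pi)\le\varepsilon$ and $\mathcal E_{B+\delta}(\pi')<\infty$, then $\delta\le Ce^{-T\gamma_B(z_\varepsilon)}$.*

*(ii) In all cases, $\mathcal E_B(\pi)+\mathcal E_{B+\delta}(\pi')\ge c_0\lambda T\delta^2$.*

For example, take $\varepsilon=0$ and suppose that $\gamma_B(1)>0$. The exact equilibrium for $B$ then becomes infinitely exploitable when $B$ increases by an amount exponentially small in $T$.

**Theorem 2 (Gaussian sample complexity).** *Let $\varepsilon>0$ and $T\ge2$.*

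*(i) With $\Lambda$ as in (2.5),*
$$c\,T^{-2}e^{2T\Lambda}\ \le\ n_G(\varepsilon,T)\ \le\ C(\varepsilon\wedge1)^{-2}\,T^5e^{2T\Lambda}.$$

*(ii) For all temperatures, $n_G(\varepsilon,T)\ge c_0\lambda/\varepsilon$. If $\rho<\rho_c$ and $\varepsilon\le1$, then $n_G(\varepsilon,T)\le C/\varepsilon$.*

*Both lower bounds remain true if the learner outputs only the schedule and the mean is then chosen with knowledge of $B$.*

**Corollary 2.1.** *Let $\rho>\rho_c$ and $T\to\infty$.*

*(a) For fixed $\varepsilon>0$,*
$$\ln n_G(\varepsilon,T)=2B_+^2(\rho^2-\rho_c^2)T-8B_+^2\rho^2\sqrt{\varepsilon T/\lambda}+O(\ln T).$$

*(b) For fixed $\bar\varepsilon>0$, the quantity $n_G(\bar\varepsilon T,T)$ grows exponentially if $\bar\varepsilon<\frac\lambda2\psi(\rho/\rho_c)$, and at most polynomially otherwise.*

Part (a) follows by inserting $z_\varepsilon=1+2\sqrt{\varepsilon/(\lambda T)}+O(1/T)$ into (2.5). Part (b) holds because $\Lambda>0$ exactly when $z_\varepsilon<\rho/\rho_c$.

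### 3.2 Learning with Non-Gaussian Exploration

**Theorem 3 (A robust perturbation).** *Let $\rho,\rho'>0$, $\hat B\in I$ and $\kappa\in(0,1)$. Put $\hat\pi=\pi^*[\hat B,\lambda,\rho'\lambda]$. There is a policy $\tilde\pi$, not depending on the true $B$, with the following properties.*

*(i) For all $s\in[\kappa,T]$ and all $x$, the densities $\tilde\pi_s(\cdot\,;x)$ and $\hat\pi_s(\cdot\,;x)$ have the same mean and variance, and*
$$\mathrm{KL}\big(\tilde\pi_s(\cdot\,;x)\,\|\,\hat\pi_s(\cdot\,;x)\big)\le\kappa .$$

*(ii) For every $B\in I$ with $|B-\hat B|\le\rho'B_-/2$,*
$$\mathcal E_B(\tilde\pi)\le CT(B-\hat B)^2+\kappa .$$

*Here $C$ may also depend on $\rho'$, but not on $T$ or $\kappa$.*

**Corollary 3.1.** *(a) For every $\rho\ge0$ and $\varepsilon\le1$, we have $n_{\rm all}(\varepsilon,T)\le C/\varepsilon$.*

*(b) Let $\rho>0$ and $B\in I$. For every $\rho'>0$, the policy $\pi^*[B,\lambda,\rho'\lambda]$ is approximated, in the sense of Theorem 3(i), by $\kappa$-NE of the game with ratio $\rho$, for arbitrarily small $\kappa$.*

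Part (b) is the case $\hat B=B$ of the theorem. Part (a) is proved in Section 4.

### 3.3 Discussion

- **Where the threshold comes from.** Against a Gaussian population, cross-entropy pays the agent a multiple of $u^2$. Only the future cost of the resulting volatility restrains her. Errors in that cost propagate backward in time at rate $\gamma_B(1)$. When this rate is positive, a small change in $B$ can push the cost below the payment, and arbitrarily large actions become profitable.

- **Cross-entropy and speed.** By Theorem 2(ii), no choice of $\lambda_{CE}$ reduces $n_G$ by more than a constant factor relative to $\lambda_{CE}=0$, for $\varepsilon\le 1$. A large $\lambda_{CE}$ increases it exponentially. Thus the acceleration suggested in [5] cannot improve the order of the minimax number of trajectories.

- **The best Gaussian learner over-explores.** The upper bound in Theorem 2(i) is attained by (2.4) with the Shannon temperature raised by a factor of at most $z_\varepsilon$. This uses the error budget to slow the instability, and it produces the $\sqrt T$ term in Corollary 2.1.

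- **Why a small perturbation helps.** The reward (2.3) averages logarithms of densities. Deep, narrow notches in a density change this average at almost no cost in entropy. We let the depth of the notches depend on the state. Since the state law depends on $B$, the averaged reward then adjusts itself to the true $B$.

- **Scope.** The upper bounds concern one unknown parameter and count trajectories, not computation. Theorem 3 uses rare states and highly oscillatory densities. We make no claim about its performance in a finite population.

### 3.4 Derivations and Proofs of Main Results

**Best response to a quadratic action reward.** Fix $B\in I$, a continuous function $r\ge0$ and $\bar a\in L^2[0,T]$. Let $J^r$ be the payoff (2.2) with
$$m_s=m^*+B\int_0^s\bar a_t\,dt,\qquad L_s(u)=\tfrac12r_s(u-\bar a_s)^2.$$
The associated Riccati equation is
$$\dot\eta=2A\eta+\frac{B^2\eta^2}{\eta-r}-Q,\qquad \eta_T=\bar Q,\qquad \eta>r. \tag{3.1}$$
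For a solution, put $g=\eta-r$ and $k=B\eta/g\ge B$. Define $\Gamma(B,v)=v^2-2Bv-2A$. The right side of (3.1) equals
$$(2A+Bk)\eta-Q=\max_{v\in\mathbb R}\big\{-\Gamma(B,v)\eta+rv^2-Q\big\}, \tag{3.2}$$
with the maximum attained at $v=k$. Since $\dot\eta\ge2A\eta-Q$, every solution satisfies $\eta\le\bar\eta:=\max\{\bar Q,Q/(2A)\}$.

The next identity is the usual completion of squares for entropy-regularized LQ control; compare [10, Section 3.2].

**Lemma 4.** *Suppose that (3.1) has a solution on $[t,T]$. There is $h\in L^2[t,T]$, equal to zero if $\bar a=0$, with the following property. Put*
$$\pi^{\rm br}_s(\cdot\,;x)=\mathcal N\big(-k_s(x-m_s)-h_s,\ \lambda/g_s\big).$$
*Switching from any admissible $\pi$ to $\pi^{\rm br}$ at time $t$ increases $J^r$ by*
$$\lambda\,\mathbb E\int_t^T\mathrm{KL}\big(\pi_s(\cdot\,;X_s)\,\|\,\pi^{\rm br}_s(\cdot\,;X_s)\big)ds,$$
*where $X$ is the state under $\pi$. If $t=0$, then $\pi^{\rm br}$ is optimal.*

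*Proof.* Let $\zeta$ and $h$ solve the linear system
$$\dot\zeta=A\zeta+B\eta(\bar a+h),\qquad\zeta_T=0,\qquad h=(B\zeta+r\bar a)/g.$$
Put $V(s,y)=-\frac12\eta_sy^2-\zeta_sy$. The process $Y$ has drift $-AY+B(a-\bar a)$ and squared volatility $q$.

Add the running reward to the Itô drift of $V(s,Y_s)$. Up to an integrable function of time that does not depend on the policy, the sum is
$$-\frac g2q-g(ky+h)a+\lambda\mathcal H(\pi_s)+\Big(A\eta-\frac{\dot\eta+Q}2\Big)y^2+(A\zeta+B\eta\bar a-\dot\zeta)y.$$
The last two coefficients are $-gk^2/2$ and $-gkh$. Up to another such function of time, the sum is therefore
$$-\frac g2\int(u+ky+h)^2\pi_s(u)\,du+\lambda\mathcal H(\pi_s).$$
This differs from $-\lambda\,\mathrm{KL}(\pi_s\|\pi_s^{\rm br})$ by a function of time only.

Admissibility gives $\mathbb E\sup_sY_s^2<\infty$, so the stochastic integral is a martingale by the Burkholder–Davis–Gundy inequality. The switched policy is admissible, since after time $t$ its coefficients are Lipschitz in the state and square integrable in time. Take expectations for both policies and subtract. ∎

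Now let the population use a scheduled Gaussian policy $\pi$, and put $\bar a_s=\mathbb Ea_s(X_s)$. Up to an integrable function of time, (2.3) equals $\frac12r_s(u-\bar a_s)^2$ with
$$r_s=\rho\lambda/\sigma_s^2. \tag{3.3}$$
This coefficient depends on neither $B$ nor the mean function. Wherever (3.1) is solvable, define
$$Z_s=g_s\sigma_s^2/\lambda,$$
the ratio of the population's action variance to the best-response variance. Then
$$k_s=B(1+\rho/Z_s),\qquad\Gamma(B,k_s)=\gamma_B(Z_s). \tag{3.4}$$
The gain in Lemma 4 becomes
$$\int_t^T\Big[\frac\lambda2\psi(Z_s)+\frac{g_s}2\,\mathbb E\big(a_s(X_s)+k_sY_s+h_s\big)^2\Big]ds. \tag{3.5}$$

**Lemma 5.** *Let $\pi$ be scheduled Gaussian with $\mathcal E_B(\pi)<\infty$. Then (3.1), with $r$ given by (3.3), has a solution on $(0,T]$, and*
$$\mathcal E_B(\pi)\ge\frac\lambda2\int_0^T\psi(Z_s)\,ds.$$

*Proof.* The inequality follows from solvability by letting $t\downarrow0$ in (3.5). If $\rho=0$, the equation is linear and its solution is positive. So assume $\rho>0$. Then $r$ is Lipschitz and $\min r>0$.

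**Step 1 (linear deviations).** For a bounded measurable gain $b$, let $p$ solve
$$\dot p=-\Gamma(B,b)p+rb^2-Q,\qquad p_T=\bar Q.$$
Consider the deviation $\mathcal N(-b_s(x-m_s),v_s)$, with $v$ positive and piecewise constant. Under it, $\mathbb EY_s$ does not depend on $v$, and $S_s=\mathbb EY_s^2$ satisfies
$$\dot S=\Gamma(B,b)S-2B\bar a\,\mathbb EY+v.$$
Integrating $\frac{d}{ds}(pS)$ shows that the payoff equals
$$\frac12\int_0^T\big[(r_s-p_s)v_s+\lambda\ln v_s\big]ds$$
plus terms independent of $v$. If $p<r$ on an interval, this tends to infinity as $v\to\infty$ there. Hence $p\ge r$ on $[0,T]$ for every $b$.

**Step 2 (a uniform gap).** Choose $K>0$ with $2BK\min r\ge Q+\operatorname{Lip}(r)+2$. We claim that
$$p_t-r_t\ge\min\{t,K^{-2}\}\quad\text{for every }b\text{ and }t. \tag{3.6}$$
Suppose this fails at $t$. Replace $b$ by $K$ on $[0,t)$, which leaves $p_t$ unchanged. By Step 1, the new $G=p-r$ is nonnegative. Almost everywhere on $[0,t]$,
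$$\dot G=(2A+2BK)p-K^2G-Q-\dot r\ge2-K^2G.$$
Thus $\dot G\ge1$ whenever $G\le K^{-2}$. Going backward from $t$, we get $G_0\le G_t-t<0$, a contradiction.

**Step 3 (continuation).** By (3.6), $\bar Q>r_T$, so (3.1) is solvable near $T$. On any compact interval of existence $[t,T]$, equation (3.2) shows that $\eta$ is the function $p$ for the bounded gain $b=k$. Hence $r_s+\min\{s,K^{-2}\}\le\eta_s\le\bar\eta$. The solution therefore extends to $(0,T]$. ∎

**Proof of Theorem 1.** We may assume that both exploitabilities are finite. Let $\eta$ and $\eta'$ solve (3.1) for $B$ and $B+\delta$, with the same $r$. Unprimed quantities refer to $B$. Put $\Delta=\eta-\eta'$, so that $\Delta_T=0$.

Using $v=k_s$ in the maximum (3.2) for $\eta'$ gives
$$-\dot\Delta\ \ge\ \Gamma(B+\delta,k)\Delta+2\delta k\eta\ =\ \Gamma(B,k)\Delta+2\delta k\eta'. \tag{3.7}$$
In particular, $\Delta\ge0$.

**Step 1 (the two solutions separate).** Fix $s\in(0,T-1]$ and put $P=\int_s^{s+1}k\eta$. Since $k\ge B$, we have $\int_s^{s+1}\eta\le P/B$. Hence $\eta_t\le2P/B$ for some $t\in[s,s+\frac12]$. Integrating $\dot\eta=(2A+Bk)\eta-Q$ over $[t,s+1]$ gives
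$$\frac Q2\le\Big(\frac{2A}B+B+\frac2B\Big)P.$$
So $P\ge c_0$. Also $\Gamma(B+\delta,k)\ge-B_+^2-2A$. The first form of (3.7) now yields
$$\Delta_s\ge2\delta e^{-B_+^2-2A}P\ge c_0\delta,\qquad0<s\le T-1. \tag{3.8}$$

**Step 2 (the separation grows).** The second form of (3.7), with (3.4) and (3.8), gives
$$\bar\eta\ge\Delta_s\ge c_0\delta\exp\int_s^{T-1}\gamma_B(Z_t)\,dt.$$
Put $\tilde Z=Z\vee1$. The function $\gamma_B$ is nonincreasing and is bounded on $[1,\infty)$. Letting $s\downarrow0$, we obtain
$$\int_0^T\gamma_B(\tilde Z_t)\,dt\le\ln(C/\delta). \tag{3.9}$$

**Step 3 (slowing the growth costs entropy).** Let $\bar Z$ be the average of $\tilde Z$ over $[0,T]$. Since $\psi$ is convex and $\psi(\tilde Z)\le\psi(Z)$, Lemma 5 gives $\frac{\lambda T}2\psi(\bar Z)\le\varepsilon$. Hence $\bar Z\le z_\varepsilon$. Since $\gamma_B$ is convex and nonincreasing,
$$T\gamma_B(z_\varepsilon)\le T\gamma_B(\bar Z)\le\int_0^T\gamma_B(\tilde Z_t)\,dt.$$
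Together with (3.9), this proves (i).

For (ii), estimate (3.8) gives $Z'_s/Z_s=1-\Delta_s/g_s\le1-c_0\delta$ on $(0,T-1]$. So at each such time, one of $|\ln Z_s|$ and $|\ln Z'_s|$ is at least $c_0\delta/2$. We have $\psi(e^t)\ge\min\{t^2,1\}/4$ for all real $t$. Lemma 5 and $T-1\ge T/2$ finish the proof. ∎

**Proof of the lower bounds in Theorem 2.** We use Le Cam's two-point method [9]. Compare the laws of all the data under $B_+$ and $B_+-\delta$. Along each trajectory the drifts differ by $\delta a$, while the volatility is $\sqrt q\ge|a|$. The Girsanov kernel is therefore bounded by $\delta$, whatever the learner does. The relative entropy of the two laws is at most $nT\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta\sqrt{nT}/2$.

Suppose that a learner succeeds and $\delta\sqrt{nT}\le\frac12$. The two success events then intersect. So one schedule supports an $\varepsilon$-NE for both parameters, possibly with different means. Let $c_1=\min\{\frac12,B_+-B_-\}$.

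First take $\delta=c_1/(T\sqrt n)$. We have $\delta T\le1$ and $|\partial_B\gamma_B(z)|\le C$ for $z\ge1$. Theorem 1(i) therefore gives
$$\frac{c_1}{T\sqrt n}\le Ce^{-T\gamma_{B_+}(z_\varepsilon)}.$$
Together with $n\ge1$, this is the lower bound in (i).

Next take $\delta=c_1/\sqrt{nT}$. Theorem 1(ii) gives $2\varepsilon\ge c_0\lambda/n$, which is the lower bound in (ii). ∎

**Proof of Theorem 3.** Write $y=x-m^*$ and $\hat\pi_s=\mathcal N(-ky,\sigma_s^2)$, where now $k=(1+\rho')\hat B$ is constant. Let $I'$ be the compact set of parameters in (ii). Every $B\in I'$ satisfies $B<k$.

In this proof, $K$ denotes constants that may depend on $T$, $\rho'$ and $\hat B$. They do not depend on $\kappa$, on $B$, or on the parameters $R,M,H,N$, which are chosen below in that order. It suffices to treat $\kappa<\frac12$ and to prove (ii) with $K\kappa$ in place of $\kappa$.

**Step 1 (the reward to be created).** For $B\in I'$, define
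$$\dot\eta^B=(2A+Bk)\eta^B-Q,\qquad\eta^B_T=\bar Q,\qquad r^B=(1-B/k)\,\eta^B.$$
The function $(s,B)\mapsto r^B_s$ is continuous, with a positive minimum $\underline r$. The function $\eta^B$ solves (3.1) with $r=r^B$, and its gain is exactly $k$. So the best response to the reward $\frac12r^B_su^2$ and the mean $m\equiv m^*$ is
$$\pi^{\rm br}_s=\mathcal N\big(-ky,\ \lambda k/(B\eta^B_s)\big).$$
The ratio of $\sigma_s^2$ to this variance is $Z^B_s=B\eta_s^B/(\hat B\eta_s^{\hat B})$. The equation for $\eta^B$ is stable backward in time, at rate at least $2A$. Hence $|\eta^B-\eta^{\hat B}|\le C|B-\hat B|$ and $c\le\eta^B\le C$, uniformly in $T$. It follows that
$$\mathrm{KL}(\hat\pi_s\|\pi_s^{\rm br})=\tfrac12\psi(Z_s^B)\le C(B-\hat B)^2. \tag{3.10}$$

We will construct $\tilde\pi$ so that, for every $B\in I'$, the population mean is $m^*$ and
$$L_s(u)=c_s+\tfrac12r_s^Bu^2-\omega_s(u)+e_s(u). \tag{3.11}$$
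Here $c_s$ is an integrable function of time, and we require
$$\omega\ge0,\qquad\mathbb E\int_0^T\!\!\int\omega_s(u)\tilde\pi_s(u;X_s)\,du\,ds\le K\kappa,\qquad\int_0^T\sup_u|e_s(u)|\,ds\le K\kappa. \tag{3.12}$$
The functions $c,\omega,e$ may depend on $B$.

**Step 2 (sending a few agents far away).** We use the following case of [2, Corollary 3.7]. Suppose that $d\bar Y=b_s\,ds+\sqrt{v_s}\,dW_s$, with adapted coefficients and $\mathbb E\int(|b_s|+v_s)ds<\infty$. Then the equation with drift $\mathbb E[b_s|\bar Y_s=y]$ and squared volatility $\mathbb E[v_s|\bar Y_s=y]$ has a weak solution with the same one-dimensional marginals as $\bar Y$.

Put $v_0=\rho\lambda/\underline r$. For $R>1$, let $\beta$ be an independent Bernoulli variable with mean $R^{-2}$. On $[0,\kappa]$ define
$$d\bar Y_s=-A\bar Y_s\,ds+\sqrt{v_s}\,dW_s,\qquad \bar Y_0=\xi-m^*,\qquad v_s=v_0\big(1+R^2\beta\,\mathbf 1_{s\ge\kappa/2}\big).$$
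For $s<\kappa$, set
$$\tilde\pi_s(\cdot\,;x)=\mathcal N(0,\varsigma_s^2(y)),\qquad \varsigma_s^2(y)=\mathbb E[v_s\,|\,\bar Y_s=y].$$

For $s<\kappa/2$ this variance is $v_0$. For $s\ge\kappa/2$, the conditional densities of $\bar Y_s$ given $\beta$ are Gaussian convolutions, with variances bounded away from zero. So $\varsigma$ is bounded and locally Lipschitz in $y$, uniformly in $s$. The state equation has a unique strong solution, and by the cited result $Y_s$ has the law of $\bar Y_s$. In particular,
$$\mathbb EY_s=0,\qquad \varsigma^2\ge v_0,\qquad\mathbb E\varsigma_s^2(Y_s)\le2v_0. \tag{3.13}$$

On this interval $L_s(u)=c_s+\frac12\rho\lambda\,\mathbb E[\varsigma_s^{-2}(Y_s)]u^2$. Thus (3.11) holds with $e=0$ and $0\le\omega_s(u)\le Ku^2$, and the interval contributes at most $K\kappa$ to (3.12).

Finally, $Y_\kappa$ has the law of $Y^0_\kappa+R\beta G$. Here $Y_\kappa^0$, $\beta$ and $G$ are independent, $Y_\kappa^0$ is square integrable, and $G$ is a nondegenerate centered Gaussian variable. The laws of $Y_\kappa^0$ and $G$ depend on neither $R$ nor $B$.

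**Step 3 (reading $B$ from the state law).** For $s\ge\kappa$, our policy will have mean $-ky$ and variance $\sigma_s^2$. This already determines the state law. The population mean stays at $m^*$, and $Y$ has the law of the solution of
$$dY=-(A+Bk)Y\,ds+kY\,dW^1+\sigma_s\,dW^2,$$
where $W^1,W^2$ are independent Brownian motions. In particular, $\mathbb EY_s^2\le K$. Put
$$\Phi_s=\exp\big(k(W^1_s-W^1_\kappa)-(A+Bk+k^2/2)(s-\kappa)\big).$$
Then
$$Y_s=\Phi_s\Big(Y_\kappa+\int_\kappa^s\Phi_t^{-1}\sigma_t\,dW_t^2\Big)=Y_s^0+R\beta G\Phi_s, \tag{3.14}$$
where $Y^0$ is the solution started from $Y_\kappa^0$.

The variables $\sup_{s,B}\Phi_s$ and $\sup_{s,B}\Phi_s^{-1}$ have all moments and are independent of $Y_\kappa^0$. The term involving the stochastic integral is bounded in $L^4$. Hence the family $(Y_s^0)^2$ is uniformly integrable over $(s,B)$. For fixed $R$, so is the family $Y_s^2$.

Choose $\tau\in(0,1)$ so that $r^\circ_s:=\tau\rho\lambda/\sigma_s^2\le\underline r/2$ for all $s$. We claim that, for large $R$, there is a bounded measurable function $\phi_s(y)$, uniformly Lipschitz in $y$, such that $\Theta^B_s:=\mathbb E\phi_s(Y_s)$ satisfies
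$$(1-2\kappa)(r^B_s-r_s^\circ)\le\Theta_s^B\le r_s^B-r_s^\circ\qquad\text{on }[2\kappa,T]\times I'. \tag{3.15}$$

To prove this, note that
$$\mathbb E(G\Phi_s)^{2j}=C_j(s)\,e^{-2jBk(s-\kappa)},$$
where $C_j$ is positive, continuous and independent of $B$. Finite sums $\sum_{j\ge0}c_j(s)e^{-2jBk(s-\kappa)}$ with continuous $c_j$ form an algebra. It contains the constants and separates the points of $[2\kappa,T]\times I'$. By the Stone–Weierstrass theorem, there is a polynomial $P_s(y)$, with coefficients continuous in $s$, such that
$$\sup_{s,B}\big|\mathbb EP_s(G\Phi_s)-(1-\kappa)(r_s^B-r_s^\circ)\big|<\kappa\underline r/2. \tag{3.16}$$

Multiply $P_s$ by a smooth cutoff with compact support in $\mathbb R\setminus\{0\}$, and call the product $\phi^0_s$. For all $(s,B)$, the variable $|G\Phi_s|$ lies between one almost surely positive variable and one variable with all moments. By dominated convergence, (3.16) holds for $\phi^0$ if the cutoff equals one on a large enough compact set.

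Set $\phi_s(y)=R^2\phi_s^0(y/R)$. By (3.14),
$$\Theta_s^B=\mathbb E\phi^0_s\big(G\Phi_s+Y_s^0/R\big)+(R^2-1)\,\mathbb E\phi_s^0\big(Y_s^0/R\big).$$
As $R\to\infty$, the first term converges uniformly to $\mathbb E\phi_s^0(G\Phi_s)$, because $\phi^0$ is Lipschitz. If $\phi^0$ vanishes on $[-y_0,y_0]$, the second term is bounded by $\|\phi^0\|_\infty R^2\,\mathbb P(|Y_s^0|>y_0R)$. This tends to zero uniformly, by uniform integrability. So (3.15) holds for large $R$. Fix such an $R$, and put $\phi_s=0$ for $\kappa\le s<2\kappa$.

Next choose $M$ so large that
$$\mathbb E\big((-kY_s+\sigma_sw)^2-M\big)^+\le\kappa \tag{3.17}$$
for all $s\ge\kappa$, all $B\in I'$, and every random variable $w$ with $\mathbb Ew^4\le4$. Uniform integrability of $Y_s^2$ makes this possible. Define
$$\Psi_s(u,y)=\frac{\phi_s(y)\,(u^2\wedge M)}{2\rho\lambda}.$$
This function is bounded and uniformly Lipschitz in $y$.

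**Step 4 (cutting notches in the Gaussian density).** For $s\ge\kappa$, write $w=(u+ky)/\sigma_s$. Let $\varphi$ be the standard normal density. For integers $H>\|\Psi\|_\infty$ and $N\ge1$, let $\chi$ be the $1$-periodic function equal to $H$ on $[0,1/H)$ and to zero on $[1/H,1)$. Its mean is one. Define
$$d=\Big(H+\Psi-\frac{(1-\tau)w^2}2\Big)^+,\qquad U=H+\Psi+\frac{\tau w^2}2+d\cdot\big(\chi(Nw)-1\big). \tag{3.18}$$
Equivalently,
$$U=\min\Big\{\frac{w^2}2,\ H+\Psi+\frac{\tau w^2}2\Big\}+d\cdot\chi(Nw)\ \ge\ \frac{\tau w^2}2.$$

For fixed $(s,y)$, regard $f=\varphi(0)e^{-U}$ as a function of $w$. It equals $\varphi$ outside the union of the sets
$$\{(1-\tau)w^2/2>H-\|\Psi\|_\infty\}\quad\text{and}\quad\{\chi(Nw)\ne0\}.$$
The second set has measure $1/H$ in each unit interval. Moreover, $f$ and $\varphi$ are at most $e^{-\tau w^2/2}$, and $Ue^{-U}\le e^{-\tau w^2/4}$. Consequently, as $H\to\infty$,
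$$\int(1+w^4)|f-\varphi|\,dw\to0,\qquad\int f\,|\ln(f/\varphi)|\,dw\to0, \tag{3.19}$$
uniformly in $s$, $y$ and $N$.

We now correct the moments. Put $\tilde f=f\cdot(1+p(w)\mathbf 1_{|w|\le1})$, where the quadratic polynomial $p$ is determined by
$$\int w^j\tilde f\,dw=\int w^j\varphi\,dw,\qquad j=0,1,2.$$
This is a linear system with matrix $(\int_{-1}^1w^{i+j}f\,dw)_{0\le i,j\le2}$. By (3.19), the matrix converges uniformly to a positive definite matrix, and the right side tends uniformly to zero. So for large $H$ the polynomial exists, is measurable in $(s,y)$, and has uniformly small coefficients.

Fix $H$ so large that, for all $s,y,N$, the function $\tilde f$ is a positive density with mean zero and variance one, and
$$|\ln(\tilde f/f)|\le\kappa,\qquad\mathrm{KL}(\tilde f\|\varphi)\le\kappa,\qquad\int w^4\tilde f\,dw\le4.$$
Define $\tilde\pi_s(u;x)=\tilde f(w)/\sigma_s$. Property (i) holds, and the state law is the one in Step 3. In particular, the state law does not depend on $N$.

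**Step 5 (the population averages the notches).** Fix $u$ and $s>\kappa$. As a function of $y$, the factor $\chi(Nw)-1$ has a primitive bounded by $\sigma_s/(kN)$. The function $d$ is bounded and Lipschitz in $y$, with constants independent of $u$, $s$ and $N$.

Given $W^1$ and $Y_\kappa$, the variable $Y_s$ is Gaussian with variance $\Sigma_s^2=\Phi_s^2\int_\kappa^s\Phi_t^{-2}\sigma_t^2dt$. The moment bounds on $\Phi$ give $\mathbb E\Sigma_s^{-1}\le K(s-\kappa)^{-1/2}$. Integrating by parts against the conditional Gaussian density yields
$$\sup_u\Big|\mathbb E\big[d\cdot(\chi(Nw)-1)\big|_{y=Y_s}\big]\Big|\le\frac{K'}N\big(1+(s-\kappa)^{-1/2}\big),$$
where $K'$ does not depend on $N$, $s$ or $B$. Fix $N$ so that the integral of the right side over $[\kappa,T]$ is at most $\kappa$.

Insert (3.18) into (2.3) and use $\mathbb EY_s=0$. For $s>\kappa$ we obtain
$$L_s(u)=c_s+\tfrac12r_s^\circ u^2+\tfrac12\Theta_s^B(u^2\wedge M)+e_s(u),$$
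with $e$ as required in (3.12). This is (3.11) with
$$\omega_s(u)=\tfrac12(r^B_s-r_s^\circ-\Theta_s^B)u^2+\tfrac12\Theta_s^B(u^2-M)^+\ge0.$$
The interval $[\kappa,2\kappa]$ contributes at most $K\kappa$ to the middle term of (3.12), because it is short. The interval $[2\kappa,T]$ contributes at most $K\kappa$, by (3.15) and (3.17). This proves (3.12). The policy $\tilde\pi$ is admissible, since its entropy is bounded and $L_s$ grows at most quadratically.

**Step 6 (verification).** Let $r=r^B$ and $\bar a=0$. Since $\omega\ge0$, no deviation gains from the term $-\omega$ in (3.11). By (3.12) and Lemma 4,
$$\mathcal E_B(\tilde\pi)\le\sup_{\pi'}J^r(\pi')-J^r(\tilde\pi)+K\kappa=\lambda\,\mathbb E\int_0^T\mathrm{KL}(\tilde\pi_s\|\pi_s^{\rm br})\,ds+K\kappa.$$
On $[0,\kappa)$, the expected integrand is at most $K$, by (3.13). On $[\kappa,T]$, the policies $\tilde\pi$ and $\hat\pi$ share their first two moments, and $\ln(\hat\pi/\pi^{\rm br})$ is quadratic in $u$. Hence
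$$\mathrm{KL}(\tilde\pi_s\|\pi_s^{\rm br})=\mathrm{KL}(\tilde\pi_s\|\hat\pi_s)+\mathrm{KL}(\hat\pi_s\|\pi_s^{\rm br})\le\kappa+C(B-\hat B)^2,$$
by (3.10). This proves (ii). ∎

## 4 Algorithm

### 4.1 Set-up

Both learners use the same estimate of $B$. They differ only in the policy they return.

> **Algorithm 1 (Estimate, then adjust the exploration).**
>
> 1. Run $n$ trajectories with $m\equiv0$ and action law $\mathcal N(1,1)$.
> 2. Average $T^{-1}\big(X_T-X_0+A\int_0^TX_s\,ds\big)$ over the trajectories.
> 3. Project the average onto $I$ and round it to a finite grid in $I$ of mesh at most $(nT)^{-1/2}$. Call the result $\hat B$.
> 4. *Gaussian output:* return $\pi^*[\hat B,z\lambda,\rho\lambda]$, with $z\ge1$ specified below.
> 5. *Non-Gaussian output:* return the policy $\tilde\pi$ of Theorem 3, with $\rho'=\rho$ and $\kappa=\varepsilon/2$.

The average in line 2 has law $\mathcal N(B,2/(nT))$. By Chebyshev's inequality, with probability at least $3/4$,
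$$\delta:=|\hat B-B|\le4/\sqrt{nT}. \tag{4.1}$$

### 4.2 Guarantees

**Lemma 6.** *Let $B,\hat B\in I$, $\delta=|B-\hat B|$ and $1\le z\le\rho\vee1$. Put $\hat\pi=\pi^*[\hat B,z\lambda,\rho\lambda]$ and $\ell=\gamma_{B_+}(z)^+$.*

*(a) If $\delta T^2e^{\ell T}\le c$, then $\mathcal E_B(\hat\pi)\le\frac{\lambda T}2\psi(z)+C\delta T^2e^{\ell T}$.*

*(b) If $\rho<\rho_c$, $z=1$ and $\delta\le c$, then $\mathcal E_B(\hat\pi)\le CT\delta^2$.*

*Proof.* Let $\hat\eta$ be the function in (2.4) for $\hat\pi$. The gain of $\hat\pi$ is $\hat k=\hat B(1+\rho/z)$, and its variance is $\sigma^2=\lambda(z+\rho)/\hat\eta$. Under any $B$, its population has $m\equiv m^*$ and $\bar a=0$.

By (3.3), $r=\rho\hat\eta/(z+\rho)$. So $\hat\eta-r\ge c$, and $\hat\eta$ solves (3.1) for $\hat B$, with gain $\hat k$ and $Z\equiv z$. Put $\hat\gamma=\gamma_{\hat B}(z)$, and note that $\hat\gamma\le\ell$.

Let $\eta$ be the local solution of (3.1) for $B$ with the same $r$, and put $\Delta=\eta-\hat\eta$. By (3.2), the derivative in $\eta$ of the right side of (3.1) at $(\hat B,\hat\eta)$ is $-\hat\gamma$. As long as $|\Delta|$ stays below a small constant, Taylor's formula gives
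$$|\Delta_s|\le C\int_s^Te^{\hat\gamma(t-s)}(\delta+\Delta_t^2)\,dt,\qquad|Z_s-z|+|k_s-\hat k|\le C(|\Delta_s|+\delta). \tag{4.2}$$
The population variance $S$ satisfies
$$\dot S=\Gamma(B,\hat k)S+\sigma^2\le(\hat\gamma+C\delta)S+C. \tag{4.3}$$
If the solution reaches time zero, Lemma 4 and (3.5) give
$$\mathcal E_B(\hat\pi)=\int_0^T\Big[\frac\lambda2\psi(Z_s)+\frac{g_s}2(k_s-\hat k)^2S_s\Big]ds. \tag{4.4}$$

(a) As long as also $|\Delta|\le1/T$, Gronwall's inequality and (4.2) give $|\Delta_s|\le C\delta Te^{\ell(T-s)}$. For small $c$, this is less than half of each bound assumed on $|\Delta|$. The solution and the estimate therefore extend to $[0,T]$. By (4.3), $S_s\le CTe^{\ell s}$.

The first term of (4.4) contributes at most $\frac{\lambda T}2\psi(z)+C\delta T^2e^{\ell T}$. The second contributes at most $C\delta^2T^4e^{2\ell T}\le C\delta T^2e^{\ell T}$.

(b) Here $\hat\gamma\le\max\{-2A,\gamma_{B_+}(1)\}<0$. For small $\delta$, the same continuation argument applied to (4.2) gives $|\Delta|\le C\delta$ on $[0,T]$, and (4.3) gives $S\le C$. Since $\psi(1)=\psi'(1)=0$, the integrand in (4.4) is at most $C\delta^2$. ∎

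**Proof of the upper bounds in Theorem 2.** For (ii), take $z=1$. By (4.1) and Lemma 6(b), the exploitability is at most $C/n$ once $n\ge C$.

For (i), put
$$\varepsilon'=\varepsilon-\frac{\varepsilon\wedge1}T,\qquad z=\min\{z_{\varepsilon'},\ \rho\vee1\}.$$
We claim that $\ell\le\Lambda+C/T$. If $z=\rho\vee1$, then $\ell=0$. Otherwise $z=z_{\varepsilon'}$, and convexity of $\psi$ gives
$$\psi(1+z_\varepsilon-z_{\varepsilon'})\le\psi(z_\varepsilon)-\psi(z_{\varepsilon'})\le\frac2{\lambda T^2}.$$
Hence $z_\varepsilon-z\le C/T$. Since $\gamma_{B_+}$ is Lipschitz on $[1,\infty)$, the claim follows.

We have $\frac{\lambda T}2\psi(z)\le\varepsilon'$. By Lemma 6(a), the output is an $\varepsilon$-NE as soon as
$$\delta\le c(\varepsilon\wedge1)T^{-3}e^{-T\Lambda}.$$
By (4.1), this holds with probability at least $3/4$ when $n\ge C(\varepsilon\wedge1)^{-2}T^5e^{2T\Lambda}$. ∎

**Proof of Corollary 3.1(a).** The case $\rho=0$ is contained in Theorem 2(ii). For $\rho>0$, use the non-Gaussian output. If $n\ge C$, then (4.1) implies $\delta\le\rho B_-/2$. Theorem 3 gives $\mathcal E_B(\tilde\pi)\le C/n+\varepsilon/2$, which is at most $\varepsilon$ for $n\ge2C/\varepsilon$. ∎

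On the same event, and after time $\varepsilon/2$, the gain and variance of this output are within $C\sqrt{\varepsilon/T}$ of those of the true equilibrium (2.4). The fast learner therefore approximates the equilibrium of [5] while also being nearly unexploitable.

### 4.3 An Example

The experiments in [5] use $A=2$, $B=3$ and $D=2$. Take this value of $B$ as the upper end of the uncertainty interval, so that $B_+=3/2$ after normalization. Then $\rho_c=5/3$. Those experiments have $\rho=0$ and lie in the easy regime.

If instead $\lambda_{CE}=3\lambda_{SE}$, a scheduled Gaussian $\varepsilon$-NE requires $e^{28T-O(\sqrt T)}$ trajectories for fixed $\varepsilon$. With subexponentially many trajectories, the guaranteed exploitability per unit time cannot asymptotically fall below $\frac12\psi(9/5)\lambda_{SE}\approx0.106\,\lambda_{SE}$. The non-Gaussian output of Algorithm 1 reaches total exploitability $\varepsilon$ with $O(1/\varepsilon)$ trajectories, for every $T\ge2$.
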